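# Aggregated Depths and the Four Axioms: Classification, a Sharp Threshold and a Characterization of Tukey's Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukey's halfspace depth scores a point by the smallest of its univariate depths over all projections. Integrated depths use a mean instead, which can be computed by sampling directions. Staerman, Mozharovskyi and Clémençon (2021) added a whitening step, with the aim of meeting the four axioms of Zuo and Serfling (2000). We determine how far this program can go. We allow any monotone, uniformly continuous functional of the distribution of the projected depths, with or without whitening. If the resulting depth on $\mathbb R^d$ decreases along rays from its deepest points, then the functional can use only the infimum of the projected depths and their values below $1/(d+1)$. Conversely, every such functional gives a depth that decreases along rays from the Tukey median. It follows that, up to a monotone relabeling, Tukey's depth is the only rule of this kind satisfying the four axioms in every dimension. In a fixed dimension, the axioms force the Tukey median to be a deepest point, and they force every Monte Carlo computable rule to be constant on the centerpoint region. The affine-invariant integrated rank-weighted depth therefore violates the axioms in every dimension $d\ge2$. Truncating its integrand at $1/(d+1)$ restores all four, and no higher level does.

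## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the center of a distribution outward. Zuo and Serfling (2000) expressed this idea through four axioms, against which new proposals are routinely checked. The halfspace depth of Tukey (1975) satisfies them all. However, it is an infimum over directions, its sample version is NP-hard to compute when the dimension varies (Johnson and Preparata, 1978), and it vanishes outside the convex hull of the data. Cuevas and Fraiman (2009) and Ramsay, Durocher and Leblanc (2019) replaced the infimum by an average, at the price of affine invariance. Staerman, Mozharovskyi and Clémençon (2021) recovered this invariance by whitening, which gives the affine-invariant integrated rank-weighted (AI-IRW) depth. They present it as a depth fulfilling all four axioms. The third axiom, monotonicity along rays, is the one that makes the ordering center-outward, and it is established there only for halfspace symmetric distributions.

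This leaves a basic question: **which summaries of the projected depths, other than the infimum, are compatible with the axioms?** Candidates include means, quantiles, trimmed means, soft minima and their combinations. We answer the question for all of them at once. Wherever the halfspace depth is at least $1/(d+1)$, the axioms leave no alternative to the infimum. At the remaining points there is considerable freedom, provided that projected depths above $1/(d+1)$ are not told apart. No convexity of the depth regions is assumed, and no linearity, concavity or differentiability of the summary.

Section 2 recalls the axioms, and Section 3 introduces the class of depths considered. Section 4 states the classification and its consequences. Section 5 applies it to the AI-IRW depth, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background and Motivations

Throughout, $d\ge2$ and
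$$a=\frac1{d+1}.$$
Let $\mathcal P_d$ be the set of distributions on $\mathbb R^d$ with a density and a finite second moment. For $X\sim P$, the *projected depth* of $x$ in direction $u$ is
$$h_{x,P}(u)=\min\big\{\mathbb P(\langle u,X-x\rangle\le0),\ \mathbb P(\langle u,X-x\rangle\ge0)\big\}.$$
Let $U$ be uniform on $\mathbb S^{d-1}$, let $\Sigma$ be the covariance matrix of $P$, and put $V=\Sigma^{-1/2}U/\|\Sigma^{-1/2}U\|$. The halfspace, IRW and AI-IRW depths are
$$D_{\rm H}(x,P)=\inf_u h_{x,P}(u),\qquad D_{\rm IRW}(x,P)=\mathbb E\,h_{x,P}(U),\qquad D_{\text{AI-IRW}}(x,P)=\mathbb E\,h_{x,P}(V).$$

The axioms are the following.

- $\mathbf D_1$ (Affine invariance). $D(Ax+b,P_{AX+b})=D(x,P_X)$ for all invertible $A$ and all $b$.
- $\mathbf D_2$ (Maximality at center). A center of halfspace symmetry of $P$ maximizes $D(\cdot,P)$.
- $\mathbf D_3$ (Monotonicity relative to deepest point). $D(\cdot,P)$ attains its maximum and is nonincreasing along every ray issued from a maximizer.
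- $\mathbf D_4$ (Vanishing at infinity). $D(x,P)\to0$ as $\|x\|\to\infty$.

For a continuous nonnegative depth, the attainment required in $\mathbf D_3$ already follows from $\mathbf D_4$.

A *Tukey median* is a maximizer of $D_{\rm H}(\cdot,P)$. By the centerpoint theorem (Rado, 1946), the *centerpoint region*
$$\mathcal C(P)=\{x:\ D_{\rm H}(x,P)\ge a\}$$
is nonempty for every probability distribution $P$ on $\mathbb R^d$.

A center of halfspace symmetry projects to a median in every direction. All projected depths then decrease along rays from it, and so does any monotone summary of them. Symmetric distributions thus say nothing about which summary to choose.

## 3. Aggregated Depths – Definition and Properties

For $P\in\mathcal P_d$, the function $h_{x,P}$ is continuous, with range $[D_{\rm H}(x,P),1/2]$. Hence the quantile function $q_{x,P}$ of $h_{x,P}(V)$ belongs to
$$\mathcal Q=\{q:[0,1]\to[0,1/2]\ \text{continuous and nondecreasing},\ q(1)=1/2\},$$
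and $q_{x,P}(0)=D_{\rm H}(x,P)$.

**Definition 3.1 (Aggregated depth).** An *aggregation rule* is a map $\Psi:\mathcal Q\to\mathbb R$ that is nondecreasing for the pointwise order and uniformly continuous for the supremum norm. It defines the depth
$$D_\Psi(x,P)=\Psi(q_{x,P}).$$
The *unwhitened* version uses $U$ in place of $V$.

Such a map is bounded, and we normalize it so that $\inf\Psi=0$. Here are some examples.

| $\Psi(q)$ | Depth obtained |
|---|---|
| $q(0)$ | halfspace depth |
| $\int_0^1q$ | IRW and AI-IRW depths |
| $\int_0^1q(1-q)$ | integrated dual depth (Cuevas and Fraiman, 2009) |
| $\int_0^1m(1-\tau)^{m-1}q(\tau)\,d\tau$ | expected random Tukey depth with $m$ directions (Cuesta-Albertos and Nieto-Reyes, 2008) |
| $q(\tau)$, or $\frac1{\tau'-\tau}\int_\tau^{\tau'}q$ | quantiles and trimmed means of the projected depths |
| $-\beta^{-1}\log\int_0^1e^{-\beta q}$ | soft minimum |

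**Proposition 3.2.** *For every aggregation rule, $D_\Psi$ satisfies $\mathbf D_1$ and $\mathbf D_2$ on $\mathcal P_d$.*

The remaining axioms are governed by the following property.

**Definition 3.3 (Capped rule).** A rule $\Psi$ is *capped at $a$* if $\Psi(q)=\Psi(q')$ whenever
$$q(0)=q'(0)\qquad\text{and}\qquad\min(q,a)=\min(q',a).$$

## 4. Axiomatic Analysis – Classification

**Theorem 4.1.** *Let $d\ge2$ and let $\Psi$ be an aggregation rule.*

*(i) If $D_\Psi$ satisfies $\mathbf D_3$ for every compactly supported $P\in\mathcal P_d$, then $\Psi$ is capped at $1/(d+1)$.*

*(ii) Conversely, let $\Psi$ be capped at $a=1/(d+1)$. There is a continuous nondecreasing function $g$ on $[a,1/2]$ such that, for all $P\in\mathcal P_d$,*
$$D_\Psi(x,P)=g(D_{\rm H}(x,P))\ \text{ if }x\in\mathcal C(P),\qquad D_\Psi(x,P)\le g(a)\ \text{ otherwise}.$$
*Axiom $\mathbf D_4$ holds, and every Tukey median is a deepest point. The depth is nonincreasing along every ray issued from a deepest point that lies in $\mathcal C(P)$. In particular, if $\Psi(q)<g(a)$ whenever $q(0)<a$, then $\mathbf D_1$–$\mathbf D_4$ all hold.*

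*Apart from $\mathbf D_1$, both assertions also hold for the unwhitened version.*

The rules in the table do not depend on the dimension. For such rules the theorem singles out one depth.

**Corollary 4.2 (Characterization of Tukey's depth).** *For an aggregation rule $\Psi$, the following are equivalent.*

1. *$D_\Psi$ satisfies $\mathbf D_1$–$\mathbf D_4$ on $\mathcal P_d$ for every $d\ge2$.*
2. *$D_\Psi$ satisfies $\mathbf D_3$ on $\mathcal P_d$ for infinitely many $d$.*
3. *$\Psi(q)=g(q(0))$ for a continuous nondecreasing $g$, so that $D_\Psi=g\circ D_{\rm H}$.*

The main reason for averaging is computational. Call $D_\Psi$ *Monte Carlo computable* in dimension $d$ if, for each $\varepsilon>0$, there are an integer $m$ and a measurable function $T$ such that
$$\mathbb P\Big(\big|T\big((V_j,h_{x,P}(V_j))_{j\le m}\big)-D_\Psi(x,P)\big|>\varepsilon\Big)\le\frac14\qquad\text{for all }x\text{ and }P\in\mathcal P_d .$$
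Here the $V_j$ are independent copies of $V$, and $m$ may depend on $d$ in any way.

**Corollary 4.3.** *If $D_\Psi$ is Monte Carlo computable and satisfies $\mathbf D_3$ on $\mathcal P_d$, then $D_\Psi(\cdot,P)$ is constant on $\mathcal C(P)$ for every $P\in\mathcal P_d$.*

Such a depth does not have a unique maximizer even for a Gaussian distribution. There, $\mathcal C(P)$ is the Mahalanobis ball whose radius is the standard normal quantile of order $d/(d+1)$.

**On the proof.** A general rule gives no information about the location of its deepest point. We therefore start with distributions whose symmetries force a deepest point onto an axis. They consist of a small cluster of mass $a$ placed above a base of mass $da$. The base is designed so that approaching the cluster improves the distribution of projected depths at every level simultaneously. Since the depth cannot have a dip on the axis, a short step away from the cluster cannot increase it. Repeating the step, with the cluster moved each time, leads from a configuration where almost all projected depths equal $a$ to one where almost all equal $1/2$. This settles the centerpoint region and shows that Tukey medians are deepest. A second construction uses that fact to treat the other points.

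**On optimality.** By (i), no threshold above $1/(d+1)$ is admissible. By (ii), applied to $\Psi(q)=\int\min(q,a)$, the threshold cannot be lowered. The only gap between the two assertions concerns ties: if points outside $\mathcal C(P)$ are also deepest, we do not claim monotonicity from those points.

**Remark 4.4 (Related work).** The failures of $\mathbf D_3$ that we know of concern individual depths, such as the simplicial depth of discrete distributions (Zuo and Serfling, 2000), the spatial depth (Nagy, 2017), and halfspace depth on some metric spaces (Louvet and Paindaveine, 2026). Dyckerhoff (2004) showed that an infimum of univariate depths inherits the axioms. Corollary 4.2 is a converse for univariate halfspace depths. The closest axiomatic result is due to Schnider (2021), who showed that combinatorial depths obeying different axioms, including super-additivity or centrality, approximate Tukey's depth within a factor depending on $d$. Our Lemma A.3 is a version of his lemma on enclosing sets. The proof of (ii) adapts the argument of Ramsay et al. (2019) for symmetric distributions, with a centerpoint in place of the center of symmetry.

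## 5. Application to the AI-IRW Depth

The mean is not capped, so the AI-IRW depth violates $\mathbf D_3$ in every dimension $d\ge2$. This is consistent with the proposition of Staerman et al. (2021), which assumes symmetry, and shows that the assumption cannot be dropped. These authors also consider robust substitutes for the covariance matrix. For integrated depths, the threshold is the same whatever substitute is used.

Let $S$ be a positive definite scatter functional, with $S(P_{AX+b})=AS(P_X)A^\top$, defined at least on the compactly supported members of $\mathcal P_d$. Define $V_S$ like $V$, with $S(P)$ in place of $\Sigma$. Let $\varphi:[0,1]\to\mathbb R_+$ be Lipschitz, nondecreasing and constant on $[1/2,1]$, with $\varphi(0)=0$. Put
$$D_{\varphi,S}(x,P)=\mathbb E\,\varphi(h_{x,P}(V_S)).$$

**Proposition 5.1.** *If $\varphi$ is constant on $[a,1/2]$, then $D_{\varphi,S}$ satisfies $\mathbf D_1$–$\mathbf D_4$ for every $P$ at which $S$ is defined, with or without a density. Otherwise $\mathbf D_3$ fails for some compactly supported $P\in\mathcal P_d$.*

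In particular, the *capped AI-IRW depth*
$$D_{\rm cap}(x,P)=\mathbb E\,\min\{(d+1)\,h_{x,P}(V),\,1\}$$
satisfies the four axioms whenever the covariance matrix is positive definite, empirical distributions included. It keeps two practical features of the original. First, by Hoeffding's inequality, an average over $m$ directions is within $\varepsilon$ of it with probability at least $1-2e^{-2m\varepsilon^2}$. Second, it is positive everywhere, because some two points of the support are not collinear with $x$ and are therefore separated by an open set of hyperplanes through $x$. It equals $1$ on $\mathcal C(P)$, and Corollary 4.3 shows that such a plateau is unavoidable.

## 6. Conclusion

Whitening makes any symmetric summary of the projected depths affine invariant, but monotonicity along rays is far more restrictive. It forces Tukey's ordering on the centerpoint region, up to ties, and it permits averaging only below the level $1/(d+1)$. As this level tends to zero with the dimension, the infimum is the only rule valid in all dimensions. We have not treated rules that use the geometric arrangement of the directions, nor nonlinear rules combined with a robust scatter functional. Whether Theorem 4.1 extends to them is left open.

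## References

- Cuesta-Albertos, J. A. and Nieto-Reyes, A. (2008). The random Tukey depth. *Comput. Statist. Data Anal.* 52.
- Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. *J. Multivariate Anal.* 100.
- Dyckerhoff, R. (2004). Data depths satisfying the projection property. *Allg. Stat. Arch.* 88.
- Johnson, D. S. and Preparata, F. P. (1978). The densest hemisphere problem. *Theoret. Comput. Sci.* 6.
- Louvet, G. and Paindaveine, D. (2026). Halfspace depth on metric spaces: axioms and geometry. arXiv:2612.28949.
- Nagy, S. (2017). Monotonicity properties of spatial depth. *Statist. Probab. Lett.* 129.
- Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* 21.
- Ramsay, K., Durocher, S. and Leblanc, A. (2019). Integrated rank-weighted depth. *J. Multivariate Anal.* 173.
- Schnider, P. (2021). Enclosing depth and other depth measures. arXiv:2103.08421.
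- Staerman, G., Mozharovskyi, P. and Clémençon, S. (2021). Affine-invariant integrated rank-weighted depth: definition, properties and finite sample analysis. arXiv:2106.11068.
- Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress of Mathematicians*, vol. 2.
- Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* 28.

---

# Appendix

Appendix A contains four auxiliary lemmas. Appendix B proves the results of Sections 3–5.

## A. Preliminary Results

Let $\varpi$ be the modulus of continuity of $\Psi$. Comparing with $\max(q,q')$ shows that
$$q\le q'+\kappa\ \Longrightarrow\ \Psi(q)\le\Psi(q')+\varpi(\kappa).\tag{1}$$

For a finite measure $P$ and $u\neq0$, put
$$y_{x,P}(u)=\frac12\int\operatorname{sign}\langle u,X-x\rangle\,dP(X).$$
If $P\in\mathcal P_d$, this function is continuous and odd, and $h_{x,P}=1/2-|y_{x,P}|$. It depends continuously on $x$ in the supremum norm, since translations are continuous in $L^1$.

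For a continuous odd $y:\mathbb S^{d-1}\to[-1/2,1/2]$, let $\Psi[y]$ be the value of $\Psi$ at the quantile function of $1/2-|y(U)|$. Then $y\mapsto\Psi[y]$ is continuous in the supremum norm, and
$$\mathbb P(|y(U)|>\lambda)\le\mathbb P(|y'(U)|>\lambda)\ \text{ for all }\lambda\ge0\quad\Longrightarrow\quad\Psi[y]\ge\Psi[y'].\tag{2}$$

If the covariance matrix of $P$ is scalar, then $D_\Psi(x,P)=\Psi[y_{x,P}]$. The proof of Theorem 4.1(i) applies $\mathbf D_3$ only to such distributions, so it also covers the unwhitened version.

### A.1. Removing the Whitening

**Lemma A.1.** *Let $P\in\mathcal P_d$ have compact support and let $\xi\in(0,1)$. There is a uniform distribution $R$ on an ellipsoid centered at $0$ such that $P^\xi=(1-\xi)P+\xi R$ has scalar covariance. Every orthogonal map preserving $P$ preserves $P^\xi$, and $\|y_{x,P^\xi}-y_{x,P}\|_\infty\le\xi$ for all $x$.*

*Proof.* Let $\bar x$ be the mean of $P$. Choose $R$ with covariance
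$$\xi^{-1}\big(cI-(1-\xi)\Sigma-\xi(1-\xi)\bar x\bar x^\top\big),$$
where $c$ is large enough for this matrix to be positive definite. Then $P^\xi$ has covariance $cI$. The other claims are immediate. ∎

### A.2. Distributions with an Axis

Fix a unit vector $e$. Let $v_1,\dots,v_d$ be unit vectors forming a regular simplex centered at $0$ in $e^\perp$. Let $\Gamma$ be the group of orthogonal maps that fix $e$ and permute the $v_i$. Its fixed space is $\mathbb Re$.

**Lemma A.2.** *Under the hypothesis of Theorem 4.1(i), let $P\in\mathcal P_d$ be compactly supported and $\Gamma$-invariant, and let $s\in(0,1]$. Then $t\mapsto\Psi[s\,y_{te,P}]$ is quasi-concave on $\mathbb R$.*

*Proof.* Mix $P$, with weight $s$, with the uniform distribution on the ball $B(0,r)$. Apply Lemma A.1 to the mixture and call the result $P'$.

By $\mathbf D_3$, the set of deepest points of $P'$ is nonempty and convex. It is also $\Gamma$-invariant, so averaging over $\Gamma$ gives a deepest point on $\mathbb Re$. By $\mathbf D_3$ again, $t\mapsto\Psi[y_{te,P'}]$ is quasi-concave.

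For each $t$, the function $y_{te,P'}$ converges uniformly to $s\,y_{te,P}$ as $r\to\infty$ and $\xi\to0$. Quasi-concavity passes to pointwise limits. ∎

### A.3. Enclosing Sets

Nonempty compact convex sets $K_0,\dots,K_d$ *enclose* $\theta$ if $\theta$ is interior to $\operatorname{conv}(z_0,\dots,z_d)$ for every choice of $z_i\in K_i$. By compactness, this property survives a small enlargement of the sets.

**Lemma A.3.** *If $K_0,\dots,K_d$ enclose $\theta$, then:*

*(a) every closed halfspace containing $\theta$ contains some $K_i$;*

*(b) there are unit vectors $u_0,\dots,u_d$ and $c>0$ such that $\langle u_i,\cdot-\theta\rangle<0$ on $K_j$ for all $j\ne i$, and $\max_i\langle u_i,v\rangle\ge c\|v\|$ for all $v$.*

*Proof.* If (a) failed, we could choose every $z_i$ outside the halfspace, and their convex hull would miss $\theta$.

Every point of $\operatorname{conv}\bigcup_{j\neq i}K_j$ lies on a facet of one of the simplices in the definition. This compact convex set therefore misses $\theta$, and strict separation gives $u_i$. Now fix $z_0,\dots,z_d$ and let $v\ne0$. For some $i$, the vector $-v$ is a nonnegative combination of the $z_j-\theta$ with $j\neq i$. Hence $\langle u_i,v\rangle>0$. Compactness of the sphere gives $c$. ∎

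### A.4. A Nearly Symmetric Measure with Rapidly Decreasing Tails

Let $\sigma$ be the uniform distribution on the unit sphere of $e^\perp$, whose points we denote by $w$. Set
$$M=\frac{(d-2)a}2,\qquad M^*=M+\frac a2=\frac12-a,\qquad M_l=\frac{lM}d\quad(0\le l\le d),$$
$$W=\Big\{w:\ \min_i|\langle w,v_i\rangle|>\frac1d\Big\}.$$
The open set $W$ contains $-v_1$, since $\langle v_1,v_j\rangle=-1/(d-1)$ for $j\ne1$.

**Lemma A.4.** *Let $\varepsilon>0$. There are a finitely supported $\Gamma$-invariant probability measure $\mu$ on $\{p\in e^\perp:0<\|p\|\le2\}$, a number $\gamma\in(0,1)$ and numbers $\alpha_0,\dots,\alpha_d>0$ with the following properties. Put*
$$Y(w)=\frac{da}2\int\operatorname{sign}\langle w,p\rangle\,d\mu(p),\qquad N=\{w:\ |\langle w,p\rangle|\le\gamma\text{ for some }p\in\operatorname{supp}\mu\}.$$

*(a) $\mu\{p:\langle w,p\rangle>\gamma\}\ge1/d$ for every $w$.*

*(b) $\sigma(N\cup\{Y\ne0\})\le\varepsilon$.*

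*(c) For $0\le l\le d$,*
$$\sigma\{w\in W\setminus N:\ Y(w)=M_l\}\ge\frac{\alpha_l}2,\qquad\sigma\big(N\cup\{|Y|>M_l\}\big)\le\frac{\alpha_l}{64d}.$$

*Proof.* For $\delta\in(0,1)$, let $\mu_\delta$ be uniform on the $d(d-1)$ points $v_i-(1-\delta)v_j$, $i\ne j$. Define $Y_\delta$ from $\mu_\delta$ as $Y$ is defined from $\mu$. We use three facts.

- If $i$ maximizes $\langle w,v_i\rangle$, the $d-1$ points with first index $i$ satisfy $\langle w,p\rangle\ge\delta\max_k\langle w,v_k\rangle$. This bound is positive, uniformly in $w$, and these points carry mass $1/d$. Applying this to $w$ and $-w$ gives $|Y_\delta|\le M$.
- At $w=v_1$, all the other points satisfy $\langle w,p\rangle<0$. Hence $Y_\delta=M$ on a neighborhood of $-v_1$.
- If the numbers $\langle w,v_i\rangle$ are distinct, the contributions of $(i,j)$ and $(j,i)$ cancel for small $\delta$. Hence $\sigma\{Y_\delta\neq0\}\to0$ as $\delta\to0$.

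We choose $\delta_1,\dots,\delta_d$ successively. Given $\delta_1,\dots,\delta_l$, put
$$S_l=\frac1d\sum_{k\le l}Y_{\delta_k},\qquad\alpha_l=\sigma\{w\in W:\ S_l(w)=M_l\}.$$
Then $|S_l|\le M_l$ by the first fact, and $\alpha_l>0$ by the second. If $l<d$, use the third to choose $\delta_{l+1}$ with
$$\sigma\{Y_{\delta_{l+1}}\ne0\}\le\frac{\min(\varepsilon,\alpha_0,\dots,\alpha_l)}{128d^2}.$$

Let $\mu=\frac1d\sum_k\mu_{\delta_k}$. Then $Y=S_d$, and $\sigma\{Y\ne S_l\}\le\min(\varepsilon,\alpha_l)/(128d)$ for each $l$. Finally, take $\gamma$ small enough for (a) to hold and for $\sigma(N)\le\min(\varepsilon,\alpha_0,\dots,\alpha_d)/(128d)$. Properties (b) and (c) follow. ∎

## B. Technical Proofs of the Main Results

### B.1. Proof of Proposition 3.2

With $h$ extended to $u\neq0$ by its defining formula, $h_{Ax+b,P_{AX+b}}(u)=h_{x,P}(A^\top u)$. Moreover, $A^\top(A\Sigma A^\top)^{-1/2}=\Sigma^{-1/2}O$ for an orthogonal matrix $O$. Thus $q_{x,P}$ is affine invariant, as in Staerman et al. (2021). At a center of halfspace symmetry, $q_{x,P}\equiv1/2$, which is the largest element of $\mathcal Q$. ∎

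### B.2. Proof of Theorem 4.1(i): the Centerpoint Region

In B.2 and B.3 we assume the hypothesis of Theorem 4.1(i).

**Lemma B.1.** *For every $\varepsilon>0$ there are continuous odd functions $y^-,y^+$, bounded in absolute value by $M^*$, such that*
$$\mathbb P(|y^-(U)|=M^*)\ge1-2\varepsilon,\qquad\mathbb P(y^+(U)=0)\ge1-2\varepsilon,$$
*and $\Psi[s\,y^-]\ge\Psi[s\,y^+]$ for all $s\in(0,1]$.*

*Proof.* Write $U$ as a positive multiple of $w+ze$. Then $w\sim\sigma$, and $z$ is independent of $w$, with density $J(z)$ proportional to $(1+z^2)^{-d/2}$. We regard functions of the direction as functions of $(w,z)$.

Take $\mu,\gamma,N,Y,\alpha_l$ from Lemma A.4. Choose $H\ge2$ such that
$$\mathbb P(6/H<|z|\le\gamma H/4)\ge1-\varepsilon.\tag{3}$$
Then choose $\ell_*\ge12H/\gamma$ such that $J\ge J(0)/2$ on $[-2/\ell_*,2/\ell_*]$.

*Step 1: the base.* Place the measure $(d-1)a\,\mu$ in $e^\perp$, and a copy of $a\mu$ in $e^\perp-He$. Convolve their sum with the uniform distribution on $B(0,\varrho)$, where $\varrho<\min(\gamma/2,1/H)$ will be fixed in Step 4. The result is a $\Gamma$-invariant measure $Q$ of mass $da=1-a$.

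For $t\in I=[1/H,H+1]$, put $B_t=y_{te,Q}$. A point $X=X_\perp+X_ee$ of $Q$ coming from $p\in\operatorname{supp}\mu$ satisfies
$$\langle w+ze,X-te\rangle=\langle w,X_\perp\rangle-z(t-X_e),\qquad\|X_\perp-p\|\le\gamma/2,\qquad0<t-X_e\le3H.\tag{4}$$
If $|z|\le2/\ell_*$, the inner product in (4) is within $\gamma$ of $\langle w,p\rangle$. If $z>0$, it is negative whenever $\langle w,p\rangle<-\gamma$. Together with Lemma A.4(a), this gives:

- for $|z|\le2/\ell_*$, we have $|B_t|\le M$, and $B_t(w,z)=Y(w)$ when $w\notin N$;
- for $z>0$, we have $-da/2\le B_t\le M$.

*Step 2: the cluster.* Let $Z$ be uniform on the union of the balls of radius $1/(4d)$ centered at the points $\pm v_i$. For $\ell\ge\ell_*$, put
$$C_\ell(w,z)=\frac a2\,\mathbb E\operatorname{sign}\big(\langle w,Z_\perp\rangle+z(\ell+Z_e)\big),\qquad C_\infty(w,z)=\frac a2\operatorname{sign}z.$$
This is the contribution of a cluster of mass $a$, shaped like $Z$, seen from $\ell$ units below it. We have $\|Z_\perp\|\le9/8$ and $\ell+Z_e\in[7\ell/8,9\ell/8]$, and the law of $Z$ is invariant under $Z_\perp\mapsto-Z_\perp$. Therefore:

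- $C_\ell$ lies between $0$ and $C_\infty$;
- $C_\ell=C_\infty$ when $|z|\ge2/\ell$;
- $C_\ell=0$ when $w\in W$ and $|z|\le1/(2d\ell)$, because then $|\langle w,Z_\perp\rangle|>3/(4d)>|z|(\ell+Z_e)$.

Set $y_{t,\ell}=B_t+C_\ell$. For $|z|\le2/\ell_*$, we have $|y_{t,\ell}|\le M+a/2$. For $z>2/\ell_*$, we have $-(d-1)a/2\le y_{t,\ell}\le M+a/2$. Since $(d-1)a/2=M^*$ and $y_{t,\ell}$ is odd,
$$|y_{t,\ell}|\le M^*\qquad(t\in I,\ \ell_*\le\ell\le\infty).\tag{5}$$

*Step 3: approaching the cluster improves every level.* Let $\Delta=J(0)\min_l\alpha_l/(16d\ell_*)$, which does not depend on $\varrho$. We claim that
$$\mathbb P(|y_{t,\ell_*}|>\lambda)\le\mathbb P(|y_{t,\infty}|>\lambda)-\Delta\qquad(t\in I,\ 0\le\lambda<M^*).\tag{6}$$
Since $M/d<a/2$, there is an index $l$ with $M_l\le\lambda<M_l+a/2$.

Suppose that $w\in W\setminus N$, $Y(w)=M_l$ and $0<z\le1/(2d\ell_*)$. Then $y_{t,\ell_*}=M_l\le\lambda$, whereas $y_{t,\infty}=M_l+a/2>\lambda$. By Lemma A.4(c), this event has probability at least
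$$\frac{\alpha_l}2\cdot\frac{J(0)}2\cdot\frac1{2d\ell_*}=\frac{\alpha_lJ(0)}{8d\ell_*}.$$

In the other direction, suppose that $|y_{t,\ell_*}|>\lambda\ge|y_{t,\infty}|$. Then $|z|<2/\ell_*$. If $w\notin N$, the value $y_{t,\ell_*}$ lies between $Y(w)$ and $y_{t,\infty}$, which forces $|Y(w)|>\lambda\ge M_l$. This event therefore has probability at most
$$\frac{\alpha_l}{64d}\cdot\frac{4J(0)}{\ell_*}=\frac{\alpha_lJ(0)}{16d\ell_*}.$$
Subtracting the two bounds proves (6).

*Step 4: stability.* We have $B_t(u)=B_{t'}(u)$ unless the hyperplane through $te$ with normal $u$ passes within $\varrho+|t-t'|$ of an atom of the unsmoothed base. There are finitely many atoms, all at distance at least $1/H$ from $te$. Hence $\mathbb P(B_t\ne B_{t'})\to0$ as $\varrho+|t-t'|\to0$, uniformly for $t,t'\in I$.

Fix $\varrho$ and $\eta\in(0,1)$ so that this probability is at most $\Delta/2$ when $|t-t'|\le2\eta$, and so that $(H-1/H)/\eta$ is an integer. Fix $\ell_0>\ell_*$ with $\mathbb P(|z|<2/\ell_0)\le\Delta/2$.

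For $|t-t'|\le2\eta$ and $\ell\ge\ell_0$, the functions $y_{t',\infty}$ and $y_{t,\ell}$ then differ with probability at most $\Delta$. Use (6) for $\lambda<M^*$ and (5) for $\lambda\ge M^*$. By (2),
$$\Psi[s\,y_{t',\ell_*}]\ge\Psi[s\,y_{t,\ell}]\qquad(t,t'\in I,\ |t-t'|\le2\eta,\ \ell_0\le\ell<\infty).\tag{7}$$

*Step 5: descending along the axis.* Let $1/H+\eta\le t\le H$ and $\ell_0\le\ell<\infty$. Let $P$ be the sum of $Q$ and $a$ times the law of $(t+\eta)e+(\eta/\ell)Z$. It is a compactly supported, $\Gamma$-invariant member of $\mathcal P_d$. With $t'=t+\eta-\eta\ell_*/\ell\in(t,t+\eta)$, we have
$$y_{t'e,P}=y_{t',\ell_*},\qquad y_{te,P}=y_{t,\ell},\qquad y_{(t-\eta)e,P}=y_{t-\eta,2\ell}.$$
Lemma A.2 and (7) give
$$\Psi[s\,y_{t,\ell}]\ge\min\big\{\Psi[s\,y_{t',\ell_*}],\Psi[s\,y_{t-\eta,2\ell}]\big\}=\Psi[s\,y_{t-\eta,2\ell}].$$
Starting from $y^-=y_{H,\ell_0}$ and iterating, we obtain $\Psi[s\,y^-]\ge\Psi[s\,y^+]$, where $y^+=y_{1/H,\ell_1}$ for some finite $\ell_1\ge\ell_0$.

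*Step 6: the two ends.* Let $6/H<|z|\le\gamma H/4$. At both ends, the cluster contributes $(a/2)\operatorname{sign}z$.

At $t=H$, formula (4) and $\|X_\perp\|\le3$ show that the base contributes $-(da/2)\operatorname{sign}z$. Hence $|y^-|=M^*$.

At $t=1/H$, the lower layer contributes $-(a/2)\operatorname{sign}z$ and cancels the cluster. On the upper layer, $t-X_e\le2/H$, so this layer contributes $\frac{d-1}dY(w)$ when $w\notin N$. Hence $y^+=0$ when $w\notin N$ and $Y(w)=0$.

The lemma now follows from (3), (5) and Lemma A.4(b). ∎

**Proposition B.2.** *If $q,q'\in\mathcal Q$ and $q'(0)\ge\max(q(0),a)$, then $\Psi(q')\ge\Psi(q)$. In particular, every Tukey median of $P\in\mathcal P_d$ maximizes $D_\Psi(\cdot,P)$.*

*Proof.* Let $b=q'(0)$. We may assume $b<1/2$. Put $s=(1/2-b)/M^*\in(0,1]$. For $\kappa>0$, define two elements of $\mathcal Q$ by
$$q'_\kappa=\min(q'+\kappa,1/2),\qquad q_\kappa(\tau)=\max\{q(\tau)-\kappa(1-\tau),0\}.$$
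For small $\varepsilon$, we have $q'_\kappa=1/2$ on $[1-2\varepsilon,1]$ and $q_\kappa\le b$ on $[0,2\varepsilon]$. Take $y^\pm$ from Lemma B.1.

The quantile function of $1/2-s|y^-(U)|$ equals $b$ on $[0,1-2\varepsilon]$, so it is at most $q'_\kappa$. The quantile function of $1/2-s|y^+(U)|$ is at least $b$ and equals $1/2$ on $[2\varepsilon,1]$, so it is at least $q_\kappa$. Thus
$$\Psi(q'_\kappa)\ge\Psi[s\,y^-]\ge\Psi[s\,y^+]\ge\Psi(q_\kappa).$$
Let $\kappa\to0$. The last assertion follows from the centerpoint theorem. ∎

### B.3. Proof of Theorem 4.1(i): the Remaining Points

Fix $q\in\mathcal Q$ with $t_0=q(0)<a$, and let $p^*=\min\{\tau:q(\tau)=a\}\in(0,1)$. For $p\in(0,p^*]$ and $b\in[a,1/2]$, define the nondecreasing function
$$q^{p,b}=q\ \text{ on }[0,p),\qquad q^{p,b}=b\ \text{ on }[p,1].$$

**Lemma B.3.** *Let $p\in(0,p^*)$ and $a\le b<b'\le1/2$, with $b'-b\le a-t_0$. There are sequences $r_n,r'_n\in\mathcal Q$ such that*
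$$\Psi(r_n)\ge\Psi(r'_n),\qquad r'_n(0)\ge t_0,$$
*and $r_n\to q^{p,b}$, $r'_n\to q^{p,b'}$ pointwise on $(0,1)\setminus\{p\}$.*

*Proof. Step 1: construction.* Let $\Pi$ be the plane spanned by the first two basis vectors, and put $\mathbf n(\phi)=\cos\phi\,e_1+\sin\phi\,e_2$. Let $f_2,\dots,f_d$ be affinely independent points of $\Pi^\perp$ with sum zero (for $d=2$, $f_2=0$). Take $\zeta>0$ small and put $\phi_k=\pi p+k\zeta$ for $k=1,2,3$. Then take $\rho>0$ much smaller than $\zeta$.

Let $\nu$ be the measure of mass $a$ on $[0,\pi p]$ defined by
$$\nu\big((\phi,\pi p]\big)=q(p-\phi/\pi),\qquad0\le\phi<\pi p.$$
It has mass $t_0$ at $\pi p$. Obtain $\nu_\zeta$ by moving this mass to $\phi_2$ and moving the mass of $[0,\zeta)$ to $\zeta$. Define $d+1$ groups, each of mass $a$.

- Group $0$ is the image of $\nu_\zeta$ under $\phi\mapsto-\mathbf n(\phi)$.
- Group $1$ has mass $b'-b$ at $\rho^4\mathbf n(\phi_1)$. Its remaining mass, which is at least $t_0$, is at $\rho^2\mathbf n(\phi_1)$.
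- For $2\le j\le d$, group $j$ has mass $\frac{1-b-a}{d-1}$ at $\mathbf n(\phi_3)+\rho f_j$ and mass $\frac{b-a}{d-1}$ at $\mathbf n(\pi-\zeta)+\rho f_j$.

Consider the collinear points
$$\theta=-\rho e_1,\qquad x=0,\qquad x'=\rho^3e_1.$$

*Step 2: two enclosures.* Choose $z_i$ in the convex hull of group $i$, and let $\bar z\in\Pi$ be the mean of $z_2,\dots,z_d$. For small $\rho$, the polar angles of $z_1-\theta$, $\theta-z_0$ and $\bar z-\theta$ lie respectively in
$$(0,\zeta/2),\qquad(\zeta/2,\ \phi_2+\zeta/2),\qquad(\phi_2+\zeta/2,\ \pi).$$
So $\theta-z_0$ is a combination of $z_1-\theta$ and $\bar z-\theta$ with positive coefficients. Consequently $\theta$ is a convex combination of $z_0,\dots,z_d$ with positive weights. These points affinely span $\Pi$ and, through the $f_j$, all of $\mathbb R^d$. The convex hulls of the groups thus enclose $\theta$.

If $t_0>0$, the same argument shows that $x'$ is enclosed by $\{-\mathbf n(\phi_2)\}$, $\{\rho^2\mathbf n(\phi_1)\}$ and the convex hulls of groups $2,\dots,d$. Indeed, seen from $x'$, the three angles are respectively close to $\phi_1$, close to $\phi_2$, and in $(\phi_2+\zeta/2,\pi)$. Each of these $d+1$ sets carries mass at least $t_0$.

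Let $P$ be the sum of the groups, convolved with the uniform distribution on a ball of radius at most $\rho^5$, small enough to preserve both enclosures. By Lemma A.3(a),
$$D_{\rm H}(\theta,P)\ge a,\qquad D_{\rm H}(x',P)\ge t_0.\tag{8}$$

*Step 3: placing a deepest point near $\theta$.* Mix $P$, with weight $1-\kappa$, with the uniform distribution on $B(\theta,\kappa)$. Apply Lemma A.1 with $\xi=\kappa^2$ and call the result $P_\kappa$. By (8),
$$D_{\rm H}(\theta,P_\kappa)\ge(1-\kappa^2)\big((1-\kappa)a+\kappa/2\big).$$
Take $u_i$ and $c$ from Lemma A.3(b). If $\|v-\theta\|>\kappa/c$, then $\langle u_i,v-\theta\rangle>\kappa$ for some $i$. The halfspace $\{\langle u_i,\cdot-v\rangle\ge0\}$ then misses $B(\theta,\kappa)$ and every group other than group $i$. Hence
$$D_{\rm H}(v,P_\kappa)\le(1-\kappa^2)(1-\kappa)a+\kappa^2.$$

For small $\kappa$, a Tukey median $\theta_\kappa$ of $P_\kappa$ is therefore within $\kappa/c$ of $\theta$. It is a deepest point, by Proposition B.2. Since $x\in[\theta,x']$, there are points $x_\kappa\in[\theta_\kappa,x']$ converging to $x$. Axiom $\mathbf D_3$ gives $\Psi[y_{x_\kappa,P_\kappa}]\ge\Psi[y_{x',P_\kappa}]$. Letting $\kappa\to0$, we obtain
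$$\Psi[y_{x,P}]\ge\Psi[y_{x',P}].\tag{9}$$

*Step 4: the limiting quantile functions.* Since $h$ is even, we may condition on $\langle U,e_1\rangle>0$. The projection of $U$ on $\Pi$ is then a positive multiple of $\mathbf n(\phi-\pi/2)$, with $\phi$ uniform on $(0,\pi)$. For $\phi'\in[0,\pi]$, the sign of $\langle U,\mathbf n(\phi')\rangle$ is that of $\phi-\phi'$.

Let $\zeta$ and $\rho$ tend to $0$ along a sequence. The law of the direction of $X-x$ converges weakly to the sum of three measures: the image of $\nu$ under $-\mathbf n$, a mass $1-b$ at $\mathbf n(\pi p)$, and a mass $b-a$ at $\mathbf n(\pi)$. For almost every direction $u$, it follows that
$$\mathbb P(\langle u,X-x\rangle>0)\longrightarrow\begin{cases}q(p-\phi/\pi)&\text{if }\phi<\pi p,\\ 1-b&\text{if }\phi>\pi p.\end{cases}$$
Thus $h_{x,P}(U)$ converges in law to a variable with quantile function $q^{p,b}$.

Seen from $x'$, the limit differs only in that the mass $b'-b$ placed at $\rho^4\mathbf n(\phi_1)$ has direction $\mathbf n(\pi)$. This replaces $b$ by $b'$. Take for $r_n$ and $r'_n$ the quantile functions of $h_{x,P}(U)$ and $h_{x',P}(U)$. The lemma follows from (8) and (9). ∎

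**Proposition B.4.** *If $\tilde q\in\mathcal Q$ and $\min(\tilde q,a)=\min(q,a)$, then $\Psi(\tilde q)=\Psi(q)$.*

*Proof.* Choose $a=b_0<\dots<b_L=1/2$ with increments at most $a-t_0$. Given $\kappa>0$, choose $0<p_0<\dots<p_L=p^*$ with $q(p_0)\ge a-\kappa$. We construct $q_0,\dots,q_L\in\mathcal Q$ such that
$$q_k\ge q^{p_k,b_k}-\kappa,\qquad\Psi(q_k)\le\Psi(\tilde q)+k\,\varpi(2\kappa).\tag{10}$$

Take $q_0=\tilde q$. Given $q_k$, apply Lemma B.3 with some $p\in(p_k,p_{k+1})$, $b=b_k$ and $b'=b_{k+1}$. Choose $\varepsilon\in(0,1-p^*)$ such that $q_k\ge1/2-\kappa$ on $[1-\varepsilon,1]$.

Pointwise convergence of monotone functions is uniform on compact intervals where the limit is continuous. With the continuity of $q$ at $0$, this gives, for large $n$,
$$r_n\le q+\kappa\ \text{ on }[0,p_k],\qquad r_n\le b_k+\kappa\ \text{ on }[0,1-\varepsilon].$$
Hence $r_n\le q_k+2\kappa$ on $[0,1]$. Similarly, $r'_n\ge q^{p_{k+1},b_{k+1}}-\kappa$ for large $n$. Here we use $p<p_{k+1}$, and near $0$ we use $r'_n(0)\ge q(0)$. By (1),
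$$\Psi(r'_n)\le\Psi(r_n)\le\Psi(q_k)+\varpi(2\kappa),$$
so $q_{k+1}=r'_n$ satisfies (10).

Finally, $q\le q^{p^*,1/2}\le q_L+\kappa$. Thus $\Psi(q)\le\Psi(\tilde q)+(L+1)\varpi(2\kappa)$. Since $L$ does not depend on $\kappa$, we obtain $\Psi(q)\le\Psi(\tilde q)$. Exchanging $q$ and $\tilde q$ gives equality. ∎

Let $q(0)=q'(0)$ and $\min(q,a)=\min(q',a)$. Then $\Psi(q)=\Psi(q')$, by Proposition B.2 if $q(0)\ge a$ and by Proposition B.4 otherwise. This proves Theorem 4.1(i). ∎

### B.4. Proof of Theorem 4.1(ii)

For a capped rule,
$$q(0)\ge q'(0)\ \text{ and }\ \min(q,a)\ge\min(q',a)\quad\Longrightarrow\quad\Psi(q)=\Psi(\max(q,q'))\ge\Psi(q').\tag{11}$$
Let $g(b)$ be the value of $\Psi$ at $\tau\mapsto b+(1/2-b)\tau$. The two displayed relations of the theorem follow from (11). With the centerpoint theorem, they show that Tukey medians are deepest.

Let $\theta\in\mathcal C(P)$ be a deepest point and let $x\in[\theta,x']$. For each $u$, the function $h_{\cdot,P}(u)$ is quasi-concave and $h_{\theta,P}(u)\ge a$. Therefore
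$$\min(h_{x,P},a)\ge\min(h_{x',P},a).$$
If $D_{\rm H}(x,P)\ge D_{\rm H}(x',P)$, then (11) gives $D_\Psi(x,P)\ge D_\Psi(x',P)$. Otherwise, quasi-concavity of $D_{\rm H}$ gives $D_{\rm H}(x,P)\ge D_{\rm H}(\theta,P)$, so $x$ is itself deepest. In both cases $D_\Psi(x,P)\ge D_\Psi(x',P)$.

For $\mathbf D_4$, note that $h_{x,P}(u)\le\mathbb P(\|X\|\ge|\langle u,x\rangle|)$ for unit $u$. Hence $h_{x,P}(V)\to0$ in probability as $\|x\|\to\infty$. Given $\varepsilon>0$, choose $q$ with $q(0)>0$ and $\Psi(q)\le\varepsilon$, and choose $\tau<1$ with $q(\tau)\ge a$. For large $\|x\|$, we have $q_{x,P}(\tau)\le q(0)$, and (11) gives $D_\Psi(x,P)\le\varepsilon$. The same arguments apply with $U$ in place of $V$. ∎

### B.5. Proofs of the Corollaries

*Corollary 4.2.* Clearly 1 implies 2. Assume 2. By Theorem 4.1(i), $\Psi$ is capped at arbitrarily small levels. Hence $\Psi(q)=\Psi(q')$ whenever $q(0)=q'(0)>0$. If $q(0)=q'(0)=0$, apply this to $\max(q,\kappa)$ and $\max(q',\kappa)$ and let $\kappa\to0$. This gives 3, with $g$ defined as in B.4.

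Assume 3. Then $g(0)=0$ by normalization. The function $g\circ D_{\rm H}$ is quasi-concave, attains its maximum and vanishes at infinity. Together with Proposition 3.2, this gives 1. ∎

*Corollary 4.3.* By Theorem 4.1, it suffices to prove $g(a)=g(1/2)$. Let $P_0$ be uniform on the unit ball. Then $h_{0,P_0}\equiv1/2$ and $D_\Psi(0,P_0)=g(1/2)$.

Let $P$ be uniform on the two balls of radius $\delta/2$ centered at $\pm e_1+\delta e_2$, and let $P_1=P^\xi$ with $\xi=a$. Then $D_{\rm H}(0,P_1)=a/2$, so $D_\Psi(0,P_1)\le g(a)$. On the other hand, $h_{0,P_1}(u)=1/2$ whenever $|\langle u,e_1\rangle|>2\delta$.

Both distributions have scalar covariance, so the same directions can be used for both. Given $\varepsilon$, $m$ and $T$, choose $\delta$ so small that the two inputs to $T$ coincide with probability at least $3/4$. With positive probability, the inputs coincide and both outputs are accurate. Hence $g(1/2)-g(a)\le2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

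### B.6. Proof of Proposition 5.1

Suppose that $\varphi$ is constant on $[a,1/2]$. Axiom $\mathbf D_1$ follows as in B.1, and $\mathbf D_4$ from the convergence in probability noted in B.4. Every centerpoint has the largest possible depth $\varphi(1/2)$, which gives $\mathbf D_2$. Any deepest point $\theta$ thus satisfies $\varphi(h_{\theta,P}(V_S))=\varphi(1/2)$ almost surely. So, for almost every direction $u$, the quasi-concave function $\varphi(h_{\cdot,P}(u))$ is maximal at $\theta$, and is therefore nonincreasing along rays from $\theta$. Taking expectations gives $\mathbf D_3$.

Suppose now that $\varphi(a)<\varphi(1/2)$. Let $w_0,\dots,w_d$ be unit vectors forming a regular simplex centered at $0$ in $\mathbb R^d$, and let $G$ be its symmetry group. This group acts irreducibly, so $S(P)$ is scalar for every $G$-invariant $P$. For such a $P$, axiom $\mathbf D_3$ would make the set of deepest points nonempty, convex and $G$-invariant, so that it would contain $0$. We construct a $G$-invariant $P$ for which $0$ is not deepest.

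Let $\Theta$ have density proportional to $\sum_j(1+\langle w_j,\cdot\rangle)^n$ on the sphere, and put $F(u)=\mathbb P(\langle u,\Theta\rangle>0)$. As $n\to\infty$, $F(w_0)\to a$. Fix $n$ such that $\varphi(\min F)<\varphi(1/2)$. By the Funk–Hecke formula, $F$ is a polynomial on the sphere, and it is not constant. Its critical points form a null set, and so do its critical values. The law of $F(U)$ is therefore equivalent to Lebesgue measure on $[\min F,1-\min F]$.

Put $\tilde\varphi(t)=\varphi(\min(t,1-t))$ and
$$\psi(v)=\tfrac12\,\mathbb E\big[\tilde\varphi'(F(U))\operatorname{sign}\langle U,v\rangle\big].$$
The function $\tilde\varphi'(t)(t-1/2)$ is nonpositive, and it is negative on a subset of $[\min F,1/2]$ of positive measure. Hence
$$\mathbb E\,\psi(\Theta)=\mathbb E\big[\tilde\varphi'(F(U))\,(F(U)-1/2)\big]<0.$$
As $\psi$ is odd, some unit vector $v$ has $\psi(v)>0$.

Let $\chi$ be uniform on $[1,2]$ and independent of $\Theta$. Let $P$ be the mixture of the law of $r\chi\Theta$, with weight $1-\varepsilon$, and the uniform distribution on the unit ball, with weight $\varepsilon$. Then
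$$D_{\varphi,S}(0,P)=\mathbb E\,\tilde\varphi\big((1-\varepsilon)F(U)+\varepsilon/2\big),$$
$$\lim_{r\to\infty}D_{\varphi,S}(-\sqrt r\,v,P)=\mathbb E\,\tilde\varphi\big((1-\varepsilon)F(U)+\varepsilon\,\mathbb I\{\langle U,v\rangle>0\}\big).$$
By dominated convergence, the second quantity exceeds the first by $\varepsilon\psi(v)+o(\varepsilon)$. For small $\varepsilon$ and then large $r$, the origin is not a deepest point, so $\mathbf D_3$ fails. ∎
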